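# Model-Based Concave Utility Reinforcement Learning without Covering Numbers through Sealed Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds in model-based reinforcement learning grow with the log covering number of the model class. When the dynamics are driven by noise of unknown law, this quantity can be as large as the noise space. We show that it can be replaced by the logarithm of the number of *convex pieces* of the class. Our algorithm, Sealed-CURL, solves online Concave Utility Reinforcement Learning (CURL) with smooth adversarial objectives. It applies to any finite family $\Theta$ of system functions, with noise laws that are arbitrary and noise that need not be observed. Its expected regret is $\tilde O(\mathrm{poly}(N)\sqrt{DT\log(|\Theta||\mathcal A|)})$, where $N$ is the horizon and $D$ is a leave-one-out relaxation of the eluder dimension. Neither the number of states nor the size of the noise space appears. For linear MDPs of dimension $d$, the bound is $\tilde O(\mathrm{poly}(N)\sqrt{dT\log|\mathcal A|})$.

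## 1 Introduction

In online CURL, a learner plays policies $\pi^1,\dots,\pi^T$ in a Markov decision process (MDP) with $N$ steps and action set $\mathcal A$. It pays

$$\sum_{t=1}^T F^t(\mu^{\pi^t}),\qquad F^t(\mu):=\sum_{n=1}^N f_n^t(\mu_n),$$

where $\mu_n^\pi$ is the state-action distribution at step $n$. The convex function $F^t$ is disclosed after episode $t$. Linear objectives give reinforcement learning (RL). Quadratic ones describe, for instance, a population of appliances tracking an energy target.

Moreno et al. (2024) study systems of the form

$$x_n=g_n^{\theta}(x_{n-1},a_{n-1},\varepsilon_n),\qquad \varepsilon_n\sim h_n\ \text{ independent},\tag{1}$$

with unknown noise laws $h_n$. They assume that the function $g$ is known and that the noise is observed. They ask whether optimal regret is possible with less information, in particular when $g$ has an unknown parameter $\theta$.

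General model-based theory gives bounds of the form $\sqrt{\text{dimension}\times\text{log covering number}\times T}$. For laws on a noise space $\mathcal E$, the log covering number is of order $|\mathcal E|$. This cancels the benefit of the structure (1) in large systems.

**Contribution 1:** We remove that term. For fixed $\theta$, the kernels generated by (1) form a convex set. For *any* union of $|\Theta|$ convex sets of kernels, Theorem 5.1 bounds the expected regret on smooth objectives by

$$O\Big(N^{5/2}\sqrt{D\,\big(1+\log|\Theta|+N^2\log|\mathcal A|\big)\,T\log T}\Big).$$

The function $g$ need not be additive, continuous or invertible in the noise. The main device is *sealed replay*: the learner stores transitions without reading their outcomes, and later opens them in random order.

**Contribution 2:** We bound $D$ under several kinds of prior information. The table omits factors of $N$ and $\log T$. The earlier bounds concern linear losses, while ours also cover adversarial smooth convex ones.

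| Information on the dynamics | Closest earlier general bound | This paper |
|---|---|---|
| $g$ known, noise hidden, kernels span $d$ dimensions | $d\sqrt T$ (Zhou et al., 2021; Wan et al., 2024) | $\sqrt{dT\log\lvert\mathcal A\rvert}$ |
| Same, with censored noise | $d\sqrt T$ (Wan et al., 2024) | $\sqrt{T\log\lvert\mathcal A\rvert}$ |
| Linear MDP of dimension $d$ | $d\sqrt T$ for a fixed loss (He et al., 2023); $d^{3/2}\sqrt T$ for adversarial losses (Cassel and Rosenberg, 2024) | $\sqrt{dT\log\lvert\mathcal A\rvert}$ |
| Unknown drift linear in $d$ features, arbitrary additive noise modulo $m$ | polynomial in $\lvert\mathcal E\rvert$, by covering | $\sqrt{dT\log m\,\log(\lvert\Theta\rvert\lvert\mathcal A\rvert)}$ |

Our dependence on $N$ is worse than that of the specialized methods. Our algorithm is also neither greedy nor in closed form.

## 2 Related Work

Moreno et al. (2025) extend online CURL to unknown tabular kernels. Lin et al. (2026) treat a fixed smooth objective in linear MDPs. For adversarial linear losses in tabular MDPs, the rate $\sqrt{|\mathcal X||\mathcal A|T}$ is known (Tiapkin et al., 2025; Schlisselberg et al., 2026). Our theorem recovers it up to factors of $N$ and logarithms. Kakade et al. (2020) learn a linear drift under Gaussian noise. Agrawal and Jia (2022) handle censored demand against base-stock policies.

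Covering numbers enter the general bounds of Osband and Van Roy (2014) and Foster et al. (2021). Minimax arguments avoid them for convex sets of *observation laws* (Lattimore and György, 2021; Xu and Zeevi, 2023; Liu et al., 2025), and our Lemma 4.1 uses this technique. However, a convex set of kernels does not give a convex set of trajectory laws. Convexifying the latter can cost exponentially in $N$ (Foster et al., 2022). Accordingly, the model-based bound of Liu et al. (2025) for adversarial rewards, the closest to ours, keeps the log-cardinality of the kernel class.

With non-adaptive data, linear functionals over convex classes can be estimated without covering numbers (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Adaptive data can cost an additional dimension factor (Lattimore, 2023). Auer (2002) withholds data to preserve independence in linear bandits, and Kulkarni et al. (2026) deliberately delay feedback in MDPs. Sealed replay belongs to this family of ideas. Its additional purpose is to make the sampling distribution exactly known.

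## 3 General Problem Formulation

Let $\mathcal X$ and $\mathcal A$ be finite, and set $\mathcal Z:=\mathcal X\times\mathcal A$. An episode starts at $z_0\sim\mu_0$. For $n\in[N]$, it continues with $x_n\sim p_n^\star(\cdot|z_{n-1})$ and $a_n\sim\pi_n(\cdot|x_n)$. We write $z_n:=(x_n,a_n)$, denote its law by $\mu_n^\pi$, and put $pV(z):=\sum_xp(x|z)V(x)$. The learner receives one state-action trajectory per episode.

**Assumption 3.1 (dynamics).** The learner knows a finite set $\Theta$ and nonempty compact convex sets of kernels $\mathcal P_n^\theta$. For some unknown $\theta^\star$, we have $p_n^\star\in\mathcal P_n^{\theta^\star}$ for every $n$.

Under (1), $\mathcal P_n^\theta$ is the convex hull of the deterministic kernels $z\mapsto\delta_{g_n^\theta(z,e)}$, for $e\in\mathcal E$. We write $\mathcal P_n:=\bigcup_\theta\mathcal P_n^\theta$.

**Assumption 3.2 (objectives).** The functions $f_n^t:\Delta_{\mathcal Z}\to\mathbb R$ are convex, are fixed before play, and satisfy $\|\nabla f_n^t\|_\infty\le\ell$. Each is revealed after episode $t$, together with a positive semidefinite matrix $K_n^t$ whose diagonal entries are at most $\beta$, such that

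$$f_n^t(\mu)\le f_n^t(\mu')+\langle\nabla f_n^t(\mu'),\mu-\mu'\rangle+\tfrac12\|\mu-\mu'\|_{K_n^t}^2\quad\text{for all }\mu,\mu'.$$

Here $\|u\|_K^2:=u^\top Ku$. Linear losses have $\beta=0$. The tracking loss $\|\sum_z\mu(z)\psi(z)-c\|_2^2$, with $\|\psi(z)\|_2,\|c\|_2\le1$, has $\ell=4$ and $\beta=2$ in any dimension. Remark 6.2 shows that Lipschitz continuity alone is insufficient.

With $\pi^\star$ the best fixed policy, the expected regret is

$$R_T:=\mathbb E\sum_{t=1}^T\big[F^t(\mu^{\pi^t})-F^t(\mu^{\pi^\star})\big].$$

**Leave-one-out dimension.** Let $H^2(P,P'):=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$, and recall that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. A subscript $z$ indicates the distance between two kernels at $z$. For a list $S$ of state-action pairs, define

$$\sigma_n(z|S):=\min\Big\{1,\ \sup_{p,p'\in\mathcal P_n}\frac{\mathrm{TV}_z^2(p,p')}{1/T+\sum_{z'\in S}H_{z'}^2(p,p')}\Big\}.$$

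Let $D\ge1$ be a known number such that

$$\sum_{i=1}^k\sigma_n\big(z_i\,\big|\,(z_j)_{j\ne i}\big)\le D\qquad\text{for all } n,\ k\le T,\ z_1,\dots,z_k\in\mathcal Z.\tag{2}$$

This is a form of total sensitivity (Langberg and Schulman, 2010). Replacing $j\ne i$ by $j<i$ gives a generalized eluder dimension (Agarwal et al., 2023), which can only be larger.

Outside the statement of Theorem 5.1, Sections 4 and 5 and their proofs rescale the objectives so that $\ell=1$.

## 4 Learning the model

### 4.1 Sealed replay

Fix an integer $2\le B\le T$ and set $\eta:=1/B$. The episodes are split into consecutive blocks of length $B$, the last possibly shorter. The learner has a store with $2B$ slots, which it empties at the start of each block.

A filled slot contains a step $n$, a pair $z$, and the state $x$ that followed $z$. The label $(n,z)$ is visible. The state $x$ is *sealed*: no computation uses it, or the remainder of its trajectory, before the slot is opened. Given everything the learner has read, the sealed states are therefore independent, with laws $p_n^\star(\cdot|z)$.

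In every episode, the learner opens and empties one uniformly random slot $u$. For step $n$, the observation is $y=(u,x)$ if that slot held a transition of step $n$, and $y=\varnothing$ otherwise. Under a kernel $p$, its law $P_p$ satisfies $P_p(u,x)=p(x|z_u)/(2B)$, where $z_u$ is the pair in slot $u$.

The map $p\mapsto P_p$ is affine and is known to the learner, although the distribution that generated the stored pairs is unknown. If $S$ lists the stored pairs of step $n$, then

$$\sum_{z'\in S}H_{z'}^2(p,p')=2B\,H^2(P_p,P_{p'}).\tag{3}$$

### 4.2 Tracking values

We do not estimate the kernel. Instead, each $(n,z)$ announces a number $v$ in place of $p_n^\star V(z)$, where $V$ is the current value function.

It also keeps weights on two types of hypothesis. The hypothesis $(+,\theta)$ says that $\theta$ is true and $v$ is too low, while $(-,\theta)$ says that $\theta$ is true and $v$ is too high. The next lemma makes the log-weight of a correct hypothesis grow in proportion to the error it alleges. Weights are at most one, so errors cannot accumulate. As in sigma-delta modulation, $v$ takes only two values, and only its time average is accurate.

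**Lemma 4.1.** *Fix $n$, $z$ and the stored list $S$ of step $n$, and let $\sigma:=\sigma_n(z|S)$. Let $\|V\|_\infty\le C\le2N-1$. Let $w$ be a positive probability vector on $\{+,-\}\times\Theta$, and put*

$$r:=\sum_\theta w(+,\theta),\qquad v:=\begin{cases}C+1&\text{if }r\ge1/2,\\-(C+1)&\text{otherwise,}\end{cases}\qquad\gamma:=16\eta^2N^2+\frac1T.$$

*There are probability vectors $w'(\cdot|y)$, with entries at least $1/(8T|\Theta|)$, such that for all $\theta$ and all $p\in\mathcal P_n^\theta$,*

$$\mathbb E_{y\sim P_p}\log\frac{w'(+,\theta|y)}{w(+,\theta)}\ge\eta\big[pV(z)-v+|\log 2r|-16N^2\sigma\big]-\gamma,\tag{4}$$

$$\mathbb E_{y\sim P_p}\log\frac{w'(-,\theta|y)}{w(-,\theta)}\ge\eta\big[v-pV(z)\big]-\gamma.\tag{5}$$

*Proof.* See Appendix A.

The uncertainty $\sigma$ appears only in (4), so it will be paid only where the learner goes. The term $|\log2r|$ will pay for changes in the learner's distribution.

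## 5 Online CURL with sealed replay

### 5.1 The Algorithm

Set $C_n:=2(N-n)+1$ and $\tau:=\eta/(4N^2)$. Each $(n,z)$ stores its own weights $b_{n,z}^t(\theta)$ on the hypotheses $(-,\theta)$. The remaining mass is split according to one distribution $q^t$ on $\Theta$, shared by all steps and pairs:

$$r_{n,z}^t:=1-\sum_\theta b_{n,z}^t(\theta),\qquad w_{n,z}^t(-,\theta):=b_{n,z}^t(\theta),\qquad w_{n,z}^t(+,\theta):=r_{n,z}^t\,q^t(\theta).$$

**Algorithm 1: Sealed-CURL**

Start with $\pi^1$ and $q^1$ uniform, $b_{n,z}^1\equiv1/(2|\Theta|)$ and $\tilde\mu_n^1=0$. For $t=1,\dots,T$:

1. **Play.** Empty the store if a block begins. Play $\pi^t$, without yet reading its trajectory $(z_n^t)_n$, and receive $F^t$.

2. **Update the policy.** Let $\hat\mu_n^t$ minimize $\|\mu-\tilde\mu_n^t\|_{K_n^t}$ over $\mu\in\Delta_{\mathcal Z}$, and let $l_n^t:=\nabla f_n^t(\hat\mu_n^t)$. Let $v_n^t(z):=C_n+1$ if $r_{n,z}^t\ge1/2$, and $v_n^t(z):=-(C_n+1)$ otherwise. With $v_{N+1}^t:=0$, set
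$$Q_n^t:=l_n^t+v_{n+1}^t,\qquad V_n^t(x):=\sum_a\pi_n^t(a|x)Q_n^t(x,a),\qquad\pi_n^{t+1}(a|x)\propto\pi_n^t(a|x)e^{-\tau Q_n^t(x,a)}.$$

3. **Open a slot.** For each $(n,z)$, compute the rule $w'$ of Lemma 4.1 from $V_n^t$, $C_n$, $w_{n,z}^t$ and the visible labels. Then open a random slot. With $y$ the observation for step $n$, set
$$b_{n,z}^{t+1}:=w'(-,\cdot|y),\qquad q_{n,z}^{t+1}:=w'(+,\cdot|y)/r_{n,z}^{t+1}.$$

4. **Read or seal.** Draw $n_t$, equal to $0$ with probability $1/2$ and to each $n\in[N]$ with probability $1/(2N)$.
   - If $n_t=0$, read the whole trajectory and set $q^{t+1}:=q^t$.
   - If $n_t=n\ge1$, read only $z:=z_{n-1}^t$ and set $q^{t+1}:=q_{n,z}^{t+1}$. Put $(n,z)$ and the sealed state $x_n^t$ in the slot numbered by the position of $t$ in its block.

5. **Track the distribution.** With $W^t:=\prod_{i=1}^N\pi_i^{t+1}(a_i^t|x_i^t)/\pi_i^t(a_i^t|x_i^t)$, which is needed only if $n_t=0$, set
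$$\tilde\mu_n^{t+1}:=(1-\eta)\tilde\mu_n^t+2\cdot\mathbf 1\{n_t=0\}\,(W^t-1+\eta)\,\delta_{z_n^t}.$$

Step 2 runs exponential weights at each state, as in Even-Dar et al. (2009). Step 5 is the recursive momentum estimator of Cutkosky and Orabona (2019), applied to state-action distributions by Barakat et al. (2023).

Each rule in step 3 solves a strictly feasible convex program with $O(|\Theta|B|\mathcal X|)$ variables. Its constraints can be checked by linear optimization over the sets $\mathcal P_n^\theta$. Under (1), this is an enumeration of $\mathcal E$.

### 5.2 Regret analysis

**Theorem 5.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $D$ satisfies (2). Let*

$$\Lambda:=1+\log|\Theta|+N^2\log|\mathcal A|,\qquad L:=\log(eT),\qquad B_0:=12\sqrt{N^3DLT/\Lambda}.$$

*If $1<B_0\le T$, Sealed-CURL with $B=\lceil B_0\rceil$ satisfies*

$$R_T\le150\,(\ell+\beta)\,N^{5/2}\sqrt{D\Lambda TL}.$$

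*Otherwise, every sequence of policies satisfies this bound.*

Write $\mu^t:=\mu^{\pi^t}$ and $\mu^\star:=\mu^{\pi^\star}$. Smoothness and convexity at $\hat\mu_n^t$ give

$$f_n^t(\mu_n^t)-f_n^t(\mu_n^\star)\le\langle l_n^t,\mu_n^t-\mu_n^\star\rangle+\tfrac12\|\mu_n^t-\hat\mu_n^t\|_{K_n^t}^2.$$

View $V_n^t$ as a function on $\mathcal Z$. Any policy satisfies $\langle\mu_n^\pi,V_n^t\rangle=\langle\mu_{n-1}^\pi,p_n^\star V_n^t\rangle$. Since $l_n^t=Q_n^t-v_{n+1}^t$, we obtain the value difference identity (see Cai et al., 2020)

$$\sum_n\langle l_n^t,\mu_n^\pi\rangle=\langle\mu_0,v_1^t\rangle+\sum_n\langle\mu_{n-1}^\pi,p_n^\star V_n^t-v_n^t\rangle+\sum_n\langle\mu_n^\pi,Q_n^t-V_n^t\rangle.$$

The last sum vanishes for $\pi=\pi^t$. Hence $R_T$ is at most the sum of

$$R_T^{\rm MDP}:=\mathbb E\sum_{t,n}\langle\mu_{n-1}^t,p_n^\star V_n^t-v_n^t\rangle,\qquad R_T^{{\rm MDP},\star}:=\mathbb E\sum_{t,n}\langle\mu_{n-1}^\star,v_n^t-p_n^\star V_n^t\rangle,$$

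$$R_T^{\rm policy}:=\mathbb E\sum_{t,n}\langle\mu_n^\star,V_n^t-Q_n^t\rangle,\qquad R_T^{\rm grad}:=\tfrac12\,\mathbb E\sum_{t,n}\|\mu_n^t-\hat\mu_n^t\|_{K_n^t}^2.$$

#### 5.2.1 Bounding the model terms

Let $\sigma_n^t(z)$ be the value of $\sigma$ used for $(n,z)$ in episode $t$. Although slots are continually emptied, the store covers the learner's own distribution well.

**Lemma 5.2.** *For every $n$, $\ \mathbb E\sum_t\langle\mu_{n-1}^t,\sigma_n^t\rangle\le32NDLT/B$.*

**Proposition 5.3.** *The model terms satisfy*

$$R_T^{{\rm MDP},\star}\le NB(2+\log|\Theta|)+\frac{16N^3T}B,\qquad R_T^{\rm MDP}\le NB(2+2\log|\Theta|)+\frac{528N^4DLT}B.$$

*Proofs.* See Appendices B.1 and B.2.

#### 5.2.2 Bounding the optimization terms

**Proposition 5.4.** *The optimization terms satisfy*

$$R_T^{\rm policy}\le4N^3B\log|\mathcal A|+\frac{NT}{2B},\qquad R_T^{\rm grad}\le\beta N\Big(\frac B2+\frac{4T}B\Big).$$

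*Proof.* See Appendix B.3.

*Proof of Theorem 5.1.* Adding the four bounds gives

$$R_T\le4N\Lambda B+545N^4DLT/B+\beta N(B/2+4T/B).$$

If $1<B_0\le T$, then $2\le B\le T$ and $B_0\le B\le2B_0$. The right side is then at most $(142+13\beta)N^{5/2}\sqrt{D\Lambda TL}$. Undoing the rescaling proves the claim.

If $B_0\le1$, then $\Lambda\ge144T$. If $B_0>T$, then $144N^3DL>T$. In both cases the stated bound exceeds the trivial bound $2\ell NT$. ∎

## 6 Showcase models

### 6.1 Environments

**Proposition 6.1.** *Condition (2) holds with the following values of $D$.*

**(a) Observed or censored noise.** *Let $g$ be known. If every $g_n(z,\cdot)$ is injective, take $D=2$. Suppose instead that, for each $n$, the pairs can be totally ordered so that $g_n(z,\cdot)$ is a function of $g_n(z',\cdot)$ whenever $z\preceq z'$. Then take $D=2+\log T$.*

**(b) Hidden noise and linear mixtures.** *If each $\mathcal P_n$ lies in an affine space of dimension $d\ge1$, take $D=2d$.*

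**(c) Linear MDPs.** *If $\mathcal P_n$ consists of all kernels $p(x|z)=\langle\phi_n(z),\psi(x)\rangle$, with known $\phi_n(z)\in\mathbb R^d$ and arbitrary $\psi$, take $D=2d$.*

**(d) Parametric drift.** *Let $\mathcal X=\mathcal E=\mathbb Z_m^{d'}$, $\Theta=\mathbb Z_m^{d'\times d}$ and $g_n^\theta(z,e)=\theta\phi_n(z)+e$, with known $\phi_n(z)\in\mathbb Z_m^d$. Take $D=2+4d\log m$.*

*Proof.* See Appendix C.

In (a)–(c), one convex piece suffices, so $\log|\Theta|=0$. Case (a) includes lost-sales inventory with lead times, where the pairs are ordered by available stock. Case (c) with $d=|\mathcal X||\mathcal A|$ is the fully unknown MDP. In case (d), the regret is polynomial in the number of bits of a state, whatever the noise law.

### 6.2 Limits

For fixed $N$, the dependence of Theorem 5.1 on $D$ and $T$ is optimal in the worst case, up to logarithms. A $d$-armed Bernoulli bandit is an instance of (b) and forces regret $\Omega(\sqrt{dT})$ for $T\ge d$ (Auer et al., 2002). The factor $\sqrt{\log|\mathcal A|}$ cannot be dropped either: for large $T$, Zhou et al. (2021) prove an $\Omega(d\sqrt T)$ bound for linear mixtures with $2^{d-1}$ actions.

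**Remark 6.2 (Lipschitz continuity is not enough).** Let $u$ be uniform on $[k]$. There are constants $0<c_1<c_2\le2$ such that distinguishing $\|h-u\|_1\le c_1$ from $\|h-u\|_1\ge c_2$, with error at most $1/3$, needs $\Omega(k/\log k)$ samples (Valiant and Valiant, 2011).

Take $N=2$, a fixed $x_1$, $\mathcal A=\{0,1\}$ and $x_2=(a_1,\varepsilon_2)$ with $\varepsilon_2\sim h$. Let $f_1=0$ and, with $\rho$ the state marginal of $\mu$,

$$f_2(\mu)=\sum_e\Big|\rho(1,e)-\frac1k\sum_{e'}\rho(1,e')\Big|+\frac{c_1+c_2}2\sum_e\rho(0,e).$$

This function is convex and $2$-Lipschitz. Choosing $a_1=1$ with probability $s$ costs $s\|h-u\|_1+(1-s)(c_1+c_2)/2$. Suppose the regret is below $(c_2-c_1)T/12$ for every $h$. By Markov's inequality, comparing the average of $s$ with $1/2$ then solves the testing problem.

The worst-case regret is therefore linear up to $T\asymp k/\log k$, even with $g$ known and the noise observed. In particular, the logarithmic dependence on $|\mathcal X|$ in Theorem 5.4 of Moreno et al. (2024) cannot hold for all Lipschitz objectives. Their proof applies a concentration bound for a fixed function to a data-dependent one.

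## 7 Conclusion and future works

For smooth online CURL, the estimation cost of a model class is at most the logarithm of its number of convex pieces. An unknown noise law therefore affects our bound only through the dimension $D$, which measures the need to explore. This gives $\sqrt T$ regret, up to logarithms, for partially known parametric systems without covering their noise laws.

The optimal power of $N$ remains open. Our guarantee holds in expectation, and sealing offers no protection against an adversary who reads past trajectories. It would also be useful to find closed-form rules satisfying Lemma 4.1, and an implementation that does not enumerate the states.

## A Proof of Lemma 4.1

Index the hypotheses by $i=(\pm,\theta)$, and let $c_i(p)$ be the right side of (4) or (5). For a distribution $\omega$ on the hypotheses and kernels $p_i\in\mathcal P_n^\theta$, write $P_i:=P_{p_i}$ and define

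$$\Psi:=\sum_i\omega_i\Big[\mathbb E_{y\sim P_i}\log\frac{w'(i|y)}{w(i)}-c_i(p_i)\Big].$$

We need a rule $w'$ for which $\Psi\ge0$ for all $(\omega,(p_i)_i)$.

**Step 1: minimax.** The admissible rules form a compact convex set, on which $\Psi$ is continuous and concave. Moreover, $\Psi$ is linear in $(\omega_i,\omega_ip_i)_i$. This vector ranges over a compact convex set, because each $\mathcal P_n^\theta$ is compact and convex. By the minimax theorem, we may choose $w'$ after $(\omega,(p_i)_i)$.

Let $\bar P:=\sum_i\omega_iP_i$ and $J:=\sum_i\omega_i\mathrm{KL}(P_i\|\bar P)$. Take $w'(\cdot|y)$ to be the posterior $\omega_iP_i(y)/\bar P(y)$, mixed with the uniform distribution in proportion $1/(4T)$. The choice is arbitrary when $\bar P(y)=0$. Then

$$\Psi\ge\mathrm{KL}(\omega\|w)+J-\frac1{2T}-\sum_i\omega_ic_i(p_i).\tag{6}$$

Let $\alpha$ be the $\omega$-probability of the sign $+$, and set $\alpha_0:=\min(\alpha,1-\alpha)$. Let $\mathrm{kl}$ be the divergence $\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(r))$. Pinsker's inequality and data processing give $2(\alpha-r)^2\le\mathrm{kl}\le\mathrm{KL}(\omega\|w)$.

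Let $v^\pm\in[-C,C]$ be the mean of $p_iV(z)$ given the sign, defined arbitrarily if that sign has probability zero. Then

$$\sum_i\omega_ic_i(p_i)=\eta\big[\alpha v^+-(1-\alpha)v^--(2\alpha-1)v+\alpha|\log2r|\big]-16\eta N^2\alpha\sigma-\gamma.\tag{7}$$

**Step 2: the announced value.** We use three inequalities:

$$\alpha v^+-(1-\alpha)v^-\le\alpha_0(v^+-v^-)+C|2r-1|+2C|\alpha-r|,$$

$$-(2\alpha-1)v\le-(C+1)|2r-1|+2(C+1)|\alpha-r|,$$

$$\alpha|\log2r|\le\mathrm{kl}+|2r-1|.$$

The first holds because the mass left after matching the two signs is $|2\alpha-1|\le|2r-1|+2|\alpha-r|$. The second uses $(2r-1)v=(C+1)|2r-1|$. For $r\ge1/2$, the third follows from $\log2r\le2r-1$. For $r<1/2$, the variational formula for relative entropy gives

$$\alpha\log\frac1{2r}\le\mathrm{kl}+\log\Big(\frac32-r\Big)\le\mathrm{kl}+\frac12-r.$$

When the three inequalities are added, the terms in $|2r-1|$ cancel. We have $\eta\le1/2$ and

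$$\eta(4C+2)|\alpha-r|\le(\alpha-r)^2+\eta^2(2C+1)^2\le\tfrac12\mathrm{kl}+16\eta^2N^2.$$

Equation (7) therefore gives

$$\sum_i\omega_ic_i(p_i)\le\eta\alpha_0(v^+-v^-)+\mathrm{kl}-16\eta N^2\alpha\sigma-\frac1T.\tag{8}$$

**Step 3: the information in one slot.** We claim that

$$\eta\alpha_0(v^+-v^-)\le16\eta N^2\alpha\sigma+J+\frac1{16T}.\tag{9}$$

This is immediate if $\alpha_0=0$. If $\sigma=1$, it follows from $v^+-v^-\le4N$.

Otherwise, draw $i$ and $j$ from $\omega$ conditioned on the signs $+$ and $-$, respectively. Since $H^2(P_i,P_j)\le2\mathrm{KL}(P_i\|\bar P)+2\mathrm{KL}(P_j\|\bar P)$, we have $\alpha_0\mathbb EH^2(P_i,P_j)\le2J$. By (3) and the definition of $\sigma$,

$$\alpha_0\,\mathbb E\,\mathrm{TV}_z^2(p_i,p_j)\le4B\sigma\Big(J+\frac1{8BT}\Big).$$

Now $v^+-v^-\le2C\,\mathbb E\,\mathrm{TV}_z(p_i,p_j)$ and $\eta B=1$. The Cauchy–Schwarz inequality thus yields

$$\eta\alpha_0(v^+-v^-)\le2\sqrt{4\eta C^2\alpha\sigma\Big(J+\frac1{8BT}\Big)}.$$

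Inequality (9) follows from $2\sqrt{ab}\le a+b$, $C\le2N$ and $B\ge2$.

Combining (6), (8) and (9) gives $\Psi\ge7/(16T)>0$. ∎

## B Proofs of Section 5

Let $\mathbb E_t$ condition on the learner's draws, and on everything it has read, before episode $t$. The objectives are fixed in advance. Hence all quantities in step 2, including $\pi^{t+1}$, and all rules in step 3 are determined under $\mathbb E_t$.

The opened slot with its content, the draw $n_t$, and the new trajectory are conditionally independent. The observation for step $n$ has conditional law $P_{p_n^\star}$. Thus (4) and (5) hold under $\mathbb E_t$, with $\theta=\theta^\star$ and $p=p_n^\star$.

By construction, $|Q_n^t|,|V_n^t|\le C_n$ and $\sum_nC_n=N^2$. One policy update therefore changes the log-probability of any trajectory by at most $2\tau N^2=\eta/2$. Consequently, coordinatewise,

$$|W^t-1|\le\eta,\qquad|\mu_n^{t-1}-\mu_n^t|\le\eta\mu_n^t,\qquad\tfrac12\mu_n^s\le\mu_n^t\le2\mu_n^s\ \text{ for }s,t\text{ in one block}.\tag{10}$$

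### B.1 Proof of Lemma 5.2

Fix $n$ and a block starting at $s$. Condition on the past, and put $\nu:=\mu_{n-1}^s$.

For the analysis only, *mark* an episode with $n_t=n$ and $z_{n-1}^t=z$ with probability $\nu(z)/(2\mu_{n-1}^t(z))$. This is at most one by (10). Whatever the past, an episode is marked with probability $1/(4N)$, and its pair then has law $\nu$. So, given the positions of the marks and all slot draws of the block, the marked pairs are independent with law $\nu$.

Call a marked episode *kept* if its slot is not drawn later in the block. Given the history through that episode, this has probability at least $1-B/(2B)=1/2$. Summing over the block,

$$\mathbb E\sum_t\langle\mu_{n-1}^t,\sigma_n^t\rangle\le2\,\mathbb E\sum_t\langle\nu,\sigma_n^t\rangle=8N\,\mathbb E\sum_{t\text{ marked}}\sigma_n^t(z_{n-1}^t)\le16N\,\mathbb E\sum_{t\text{ kept}}\sigma_n^t(z_{n-1}^t).$$

Let $\zeta_1,\zeta_2,\dots$ be the kept pairs. When $\zeta_i$ arrives, all earlier ones are still in the store. Its term is therefore at most $\sigma_n(\zeta_i|\zeta_1,\dots,\zeta_{i-1})$.

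Given the set of kept episodes, these pairs are exchangeable, so (2) bounds the expectation of this term by $D/i$. The block thus contributes at most $16ND\sum_{i\le B}1/i\le16NDL$. There are at most $2T/B$ blocks. ∎

### B.2 Proof of Proposition 5.3

**The comparator.** Sum (5) over $t$. The logarithms telescope, with $b_{n,z}^1(\theta^\star)=1/(2|\Theta|)$ and $b_{n,z}^{T+1}(\theta^\star)\le1$. Hence, for each $(n,z)$,

$$\eta\,\mathbb E\sum_t(v_n^t-p_n^\star V_n^t)(z)\le\log(2|\Theta|)+T\gamma.$$

Average over the deterministic distribution $\mu_{n-1}^\star$, sum over $n$, and use $T\gamma=16\eta^2N^2T+1$. This gives the first bound.

**The learner.** Put $\lambda_{n,z}^t:=\log2r_{n,z}^t$. Inequality (4) reads

$$\eta(p_n^\star V_n^t-v_n^t)(z)\le\Big(\mathbb E_t\lambda_{n,z}^{t+1}-\lambda_{n,z}^t-\eta|\lambda_{n,z}^t|\Big)+\mathbb E_t\log\frac{q_{n,z}^{t+1}(\theta^\star)}{q^t(\theta^\star)}+16\eta N^2\sigma_n^t(z)+\gamma.$$

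Multiply by $\mu_{n-1}^t(z)$, sum over $t,n,z$, and take expectations.

For the first term, we have $\lambda_{n,z}^1=0$ and $\lambda_{n,z}^{T+1}\le\log2$. Summation by parts and (10) give, on every sample path,

$$\sum_t\mu_{n-1}^t(z)\big(\lambda_{n,z}^{t+1}-\lambda_{n,z}^t\big)\le\mu_{n-1}^T(z)\log2+\eta\sum_t\mu_{n-1}^t(z)|\lambda_{n,z}^t|.$$

The first term therefore contributes at most $N\log2$.

For the second term, step 4 selects $(n,z)$ with probability $\mu_{n-1}^t(z)/(2N)$, independently of the opened slot. Hence

$$\sum_{n,z}\mu_{n-1}^t(z)\,\mathbb E_t\log\frac{q_{n,z}^{t+1}(\theta^\star)}{q^t(\theta^\star)}=2N\,\mathbb E_t\log\frac{q^{t+1}(\theta^\star)}{q^t(\theta^\star)}.$$

This telescopes to at most $2N\log|\Theta|$.

By Lemma 5.2, the third term contributes at most $512\eta N^4DLT/B$. The fourth contributes $16\eta^2N^3T+N$. Dividing by $\eta$ gives the second bound. ∎

### B.3 Proof of Proposition 5.4

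At each $(n,x)$, the policy runs exponential weights on losses in $[-2N,2N]$. Its regret against any action is at most $\log|\mathcal A|/\tau+2\tau N^2T$, on every sample path. Averaging over $\mu_n^\star$ and summing over $n$ bounds $R_T^{\rm policy}$.

Let $e^t:=\tilde\mu_n^t-\mu_n^t$. By importance sampling, the last term in step 5 has conditional mean $\mu_n^{t+1}-(1-\eta)\mu_n^t$. Therefore $e^{t+1}=(1-\eta)e^t+\xi^t$, where $\xi^t$ is that term minus its conditional mean.

Fix a deterministic positive semidefinite matrix $K$ with diagonal entries at most $\beta$. By (10), $\mathbb E_t\|\xi^t\|_K^2\le8\eta^2\beta$. Also $\|e^1\|_K^2\le\beta$. Since martingale increments are orthogonal,

$$\mathbb E\|e^t\|_K^2\le\beta(1-\eta)^{2(t-1)}+8\eta\beta.$$

Apply this with $K=K_n^t$. Projecting onto the simplex in this seminorm cannot increase the distance to $\mu_n^t$. Summing over $t$ and $n$ bounds $R_T^{\rm grad}$. ∎

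## C Proof of Proposition 6.1

Fix $n$ and $z_1,\dots,z_k$.

**(a)** In the injective case, $H_z$ does not depend on $z$. Each term of (2) is then at most $\min\{1,1/(k-1)\}$, and the sum is at most $2$.

In the ordered case, arrange $z_1\succeq\dots\succeq z_k$. Data processing gives $H_{z_j}\ge H_{z_i}\ge\mathrm{TV}_{z_i}$ for $j<i$. The $i$-th term is thus at most $\min\{1,1/(i-1)\}$, and the sum is at most $2+\log T$.

For the remaining cases, we use $\min\{1,x/y\}\le2x/(x+y)$. For either choice $\rho\in\{\mathrm{TV},H\}$, with the convention $0/0=0$, it gives

$$\sigma_n\big(z_i|(z_j)_{j\ne i}\big)\le2\sup_{p,p'}\frac{\rho_{z_i}^2(p,p')}{\sum_j\rho_{z_j}^2(p,p')}.\tag{11}$$

**(b) and (c)** Any linear forms $\varphi_1,\dots,\varphi_k$ on a $d$-dimensional space satisfy

$$\sum_i\sup_u\frac{\varphi_i(u)^2}{\sum_j\varphi_j(u)^2}\le d,$$

because the summands are the diagonal entries of an orthogonal projection of rank at most $d$.

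For each $i$, choose any pair $p_i,p_i'$, and a set $X_i\subseteq\mathcal X$ with $(p_i-p_i')(X_i|z_i)=\mathrm{TV}_{z_i}(p_i,p_i')$.

- In case (b), take $u_i:=p_i-p_i'$ and $\varphi_j(u):=u(X_j|z_j)$.
- In case (c), take $u_i:=\sum_{x\in X_i}(\psi_i-\psi_i')(x)$ and $\varphi_j(u):=\langle\phi_n(z_j),u\rangle$.

In both cases, $|\varphi_j(u_i)|\le\mathrm{TV}_{z_j}(p_i,p_i')$, with equality for $j=i$. Inequality (11) with $\rho=\mathrm{TV}$ gives $D=2d$.

**(d)** We use entropy increments of a random walk, as in Benjamini et al. (2015). Related sensitivity bounds appear in the sparsification of Cayley graphs (Basu et al., 2025).

Let $\nu$ be the empirical law of $\phi_n(z_1),\dots,\phi_n(z_k)$ on $\mathbb Z_m^d$. For $\phi$ in its support, put

$$\Delta(\phi):=\sum_{j\ge0}\mathrm{KL}\big(\delta_\phi*\nu^{*j}\,\big\|\,\nu^{*(j+1)}\big).$$

The $\nu$-average of the $j$-th term equals the entropy of $\nu^{*(j+1)}$ minus the entropy of $\nu^{*j}$. Hence $\mathbb E_\nu\Delta\le d\log m$.

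Let $\chi$ be a character of $\mathbb Z_m^d$, and set $\bar\chi:=\mathbb E_\nu\chi$. The means of $\chi$ under the two laws in the $j$-th term differ by $\bar\chi^j(\chi(\phi)-\bar\chi)$. Applying Pinsker's inequality and summing the geometric series gives

$$|\chi(\phi)-\bar\chi|^2\le2\Delta(\phi)(1-|\bar\chi|^2).$$

If $|\bar\chi|=1$, both sides vanish on the support of $\nu$.

For complex $a,b$, we have $\mathbb E_\nu|a-\chi b|^2=|a-\bar\chi b|^2+|b|^2(1-|\bar\chi|^2)$. The triangle and Cauchy–Schwarz inequalities then give

$$|a-\chi(\phi)b|^2\le\big(1+2\Delta(\phi)\big)\,\mathbb E_\nu|a-\chi b|^2.\tag{12}$$

Consider the kernels of $(\theta,h)$ and $(\theta',h')$. Let $(a_\xi)$ and $(b_\xi)$ be the unitary Fourier transforms of $\sqrt h$ and $\sqrt{h'}$. Parseval's identity gives

$$H_z^2=\sum_\xi\big|a_\xi-\chi_\xi(\phi_n(z))\,b_\xi\big|^2,\qquad\chi_\xi(\phi):=e^{-2\pi\mathrm i\langle\xi,(\theta'-\theta)\phi\rangle/m}.$$

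Summing (12) over $\xi$ yields

$$H_{z_i}^2\le\big(1+2\Delta(\phi_n(z_i))\big)\,\frac1k\sum_jH_{z_j}^2.$$

By (11) with $\rho=H$, the sum in (2) is at most $2\,\mathbb E_\nu(1+2\Delta)\le2+4d\log m$. ∎
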